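# Posterior sampling through the Kesten–Stigum threshold at large constant degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the sparse two-community stochastic block model with independent uniform labels and known rational parameters $a>b>0$. A polynomial-time sampler for its posterior was recently constructed when $\kappa=(a-b)^2/[2(a+b)]$ exceeds a large absolute constant. We show that no assumption on $\kappa$ is needed once the average degree $(a+b)/2$ exceeds an absolute constant. At such degrees the result includes the Kesten–Stigum threshold $\kappa=1$ itself. For bounded $\kappa$ and sufficiently small fixed contrast $(a-b)/(a+b)$, sequential Monte Carlo with Glauber moves attains any inverse-polynomial expected total variation error. One polynomial bounds its cost over this whole range of $\kappa$, even when $\kappa\to1$ with $n$. Larger $\kappa$ is covered by the earlier theorem. The proof follows the covariance carried by slow functions as edges and noisy labels are added. A cavity inequality shows that this covariance loses only a constant factor each time the distance from criticality doubles.

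## Contents

1. Introduction
2. Poisson observations and the one-vertex filter
3. Overlap concentration at the critical scale
4. Variances of data-dependent observables
5. Conservation of slow covariance
6. Particle annealing and the exact posterior

Appendix A. Finite-precision implementation

## 1 Introduction

A posterior sample in a network model describes what the graph leaves undecided about the hidden communities. This uncertainty is most delicate at the point where the communities first become recoverable. We study sampling on both sides of that point and at the point itself.

Let $X_1,\dots,X_n$ be independent uniform signs. Given $X$, each pair is independently an edge of $G$, with probability $a/n$ if its labels agree and $b/n$ otherwise, where $a>b>0$. Put

$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \kappa=d\theta^2,\qquad \mu_G=\mathcal L(X\mid G).$$

A labeling correlated with $X$ can be found exactly when $\kappa>1$ [MNS15, Mas14, MNS18]. The value $\kappa=1$ is the Kesten–Stigum threshold.

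The paper [Pos26] samples $\mu_G$ in polynomial time when $\kappa$ exceeds a large absolute constant. Since $\kappa<d$, that hypothesis asks for both a large degree and a strong signal. We show that a large degree is enough.

### 1.1 Main result

Write $\widehat\mu_G$ for the output law of a randomized algorithm that receives only $G$ and the parameters.

**Theorem 1.1.** *There is an absolute constant $d_0$ such that, for all fixed known rational $a>b>0$ with $d\ge d_0$, some algorithm satisfies*

$$\mathbb E_G\,\mathrm{TV}(\widehat\mu_G,\mu_G)=o(1).$$

*It uses polynomially many bit operations and random bits on every input graph. No condition is placed on $\kappa$.*

The new part is the range of bounded $\kappa$, where we prove a uniform and quantitative statement.

**Theorem 1.2.** *For every $\kappa_*\ge1$ there is $\theta_0>0$ with the following property. Fix a rational $\theta\in(0,\theta_0]$ and $A>0$. There is an algorithm such that, for all sufficiently large $n$ and every rational $\kappa\in(0,\kappa_*]$,*

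$$\mathbb E_G\,\mathrm{TV}(\widehat\mu_G,\mu_G)\le n^{-A}.$$

*On every graph, its cost is at most a polynomial in $n$ and the bit length of $\kappa$. This polynomial and the lower bound on $n$ depend only on $\kappa_*,\theta,A$.*

Thus $\kappa$ may equal $1$ or approach $1$ at any rate. We do not compute $d_0$ or the exponents, and we make no claim for degrees below $d_0$.

### 1.2 Related work

The closest result is [Pos26], which we use for large $\kappa$. For Gaussian $\mathbb Z_2$ synchronization, the dense analogue, Paliy and Sohn [PS26] sample at large signal and Li [Li26] samples at every fixed signal above the threshold. Li guesses logarithmically many labels and corrects by importance resampling. Our use of $O(\log n)$ bits of side information in §6 is in the same spirit.

For the Sherrington–Kirkpatrick model, total variation samplers are known throughout the high-temperature phase [LSS26, DHMR26, HLY26], and [Ope26] reports polynomial mixing at the critical temperature. On sparse random graphs, [LMRW24] proves fast mixing for interactions below a small multiple of $d^{-1/2}$. Galanis, Štefankovič, and Zhang [GSZ26] sample a class of spin systems on random regular graphs strictly below the reconstruction threshold. On a regular tree, mixing at that threshold is polynomial in the height [DLP10]. We know of no earlier sampler for the sparse block model at its threshold.

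Several of our tools are borrowed. Conservation of variance under added observations is the localization method of [CE22], used for weak Poincaré inequalities in [HMRW24]. Lemma 3.2 contains a pathwise pinning lemma [Mon08], and the forward–backward argument in §3 is modeled on [LZ88]. The resolvent norm in §5 is that of [KV86]. Lemma 5.1 adapts the component exchange of [Pos26, Lemma 8.1], a canonical-path argument [Sin92]. The choice of a time with small entropy dissipation follows [LMR+24]. Sequential Monte Carlo [DDJ06] has been analyzed under local mixing in [PJT15, MS22, LS24].

### 1.3 Proof overview

Add noisy labels of strength $\varepsilon$, and let $\delta\approx(\kappa-1)_++\sqrt\varepsilon$ measure the distance from the critical point. We prove a polynomial weak Poincaré inequality as soon as $n\varepsilon\delta$ is a large multiple of $\log n$. At $\kappa=1$, this means that $\delta$ is of order $(\log n/n)^{1/3}$. The cavity recursion contracts only by $1-c\delta$, so we cannot afford a constant loss at each of its steps.

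**Slow covariance.** Let $S$ be the part of the covariance of spins and spin pairs carried by functions that relax very slowly. We add labels and edges at speeds that double $\delta$ in bounded time. The squared Frobenius norm of $S$ then has a negative drift, which is the variance of an observable with coefficients $S$. It also has a positive drift from the fluctuations of $S$. Proposition 4.1 bounds the first by a constant times the squared norm, plus a small multiple of the second. The total loss is therefore polynomial. At the end of the path the labels are almost known and $S$ is tiny, so $S$ was tiny at the start. No sharp operator-norm bound on the covariance is needed.

**Removing the noisy labels.** Two independent sets of noisy labels share only $O(n\varepsilon\delta)=O(\log n)$ bits of information. It follows that a polynomially long Glauber run on the original posterior has polynomially bounded density, apart from a small error. This is enough for a polynomial number of particles to follow the posterior while the edges of $G$ are inserted. The noisy labels occur only in the analysis.

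### 1.4 Notation and external inputs

Fix $\kappa_*$ and take $\theta$ sufficiently small. Constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, depend only on $\kappa_*$. Subscripts show further dependence. We write $\operatorname{av}_j=n^{-1}\sum_j$. Matrix norms are Frobenius norms unless marked $\mathrm{op}$. The variance of a vector is the sum of its coordinate variances.

**Lemma 1.3** ([Pos26], Theorem 1.1). *There is an absolute $C_0\ge1$ such that the conclusion of Theorem 1.1 holds for all fixed known rational $a>b>0$ with $\kappa>C_0$.*

We use three standard martingale bounds, each with failure probability $O(e^{-x})$ for $x\ge1$. A martingale with bounded jumps and predictable bracket $V$ has size at most $\theta V+Cx/\theta$ [Fre75]. A sum of bounded nonnegative increments and its compensator are each at most $C$ times the other, plus $Cx$. A continuous increasing process whose conditional expected remaining growth never exceeds $y$ grows by at most $Cxy$ (Khasminskii's lemma).

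For a function of independent Poisson counts with means $\nu_j$, let $D_j$ denote the change caused by one more count at $j$. Give the counts independent uniform times in $[0,1]$, with filtration $\mathcal F_t$. We use the Mecke formula and the following facts from [LP11]:

$$\operatorname{Var}f\le\sum_j\nu_j\mathbb E|D_jf|^2,\qquad \operatorname{Cov}(f,h)=\sum_j\nu_j\int_0^1\mathbb E\big[D_jf\;\mathbb E(D_jh\mid\mathcal F_t)\big]dt. \tag{1.1}$$

## 2 Poisson observations and the one-vertex filter

Until §6.3 we work with a Poisson version of the model, in which edges and noisy labels have the same form.

### 2.1 Filtering and the scalar fixed point

An index $e$ is a pair $\{j,l\}$, with $\chi_e(x)=x_jx_l$, or a signed site $(j,\sigma)$, with $\chi_e(x)=\sigma x_j$. The data $\mathcal D(\kappa,\varepsilon)$ are counts that, given $X$, are independent Poisson variables of means $\nu_e(1+\theta\chi_e(X))$, where

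$$\nu_{\{j,l\}}=\frac{\kappa}{\theta^2n},\qquad \nu_{(j,\sigma)}=\frac{\varepsilon}{2\theta^2}.$$

We call $\varepsilon$ the *level*. Under the *null law* the means are $\nu_e$. Data for different parameters are coupled by superposition. When the number of vertices differs from $n$ it will be at most $2n$, and we keep $n$ in all normalizations.

Write $\langle\cdot\rangle$ for posterior expectation. Suppose the intensities grow at speeds $\dot\nu_e$, and put $\beta_e=\theta^2\dot\nu_e$. A count arrives at $e$ at rate $\dot\nu_e(1+\theta\langle\chi_e\rangle)$. For fixed $f$, the martingale $\langle f\rangle$ has jumps and bracket rate

$$\frac{\theta\operatorname{Cov}(f,\chi_e)}{1+\theta\langle\chi_e\rangle}\qquad\text{and}\qquad\sum_e\frac{\beta_e|\operatorname{Cov}(f,\chi_e)|^2}{1+\theta\langle\chi_e\rangle}. \tag{2.1}$$

Let $m$ and $\Sigma$ be the posterior mean and covariance of $X$. Let $R=X^1\cdot X^2/n$ be the overlap of two independent posterior samples, and put

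$$Q=\langle R\rangle=\operatorname{av}_jm_j^2,\qquad Q_2=\langle R^2\rangle,\qquad \varrho=Q_2-Q^2.$$

Since $Q_2=\|\Sigma+mm^{\mathsf T}\|^2/n^2$,

$$\|\Sigma\|^2/n^2\le\varrho\le\|\Sigma\|^2/n^2+2Q\|\Sigma\|/n. \tag{2.2}$$

As data or vertices are added, $Q$, $\sqrt{Q_2}$, and $\operatorname{av}_jm_j^4$ are submartingales.

For a standard normal $Z$, let $\psi(s)=\mathbb E\tanh^2(s+\sqrt sZ)$ be the overlap of the scalar Gaussian channel, as in [DAM17]. The posterior mean in that channel satisfies $dM=(1-M^2)dW$, so

$$\psi'(s)=\mathbb E\operatorname{sech}^4(s+\sqrt sZ)=e^{-s/2}\,\mathbb E\operatorname{sech}^3(\sqrt sZ).$$

In particular $\psi'(0)=1$ and $-C\le\psi''\le-\psi'/2$. For $\varepsilon>0$, let $q$ be the unique solution of $q=\psi(\kappa q+\varepsilon)$, and set

$$\delta=\min\{1,(\kappa-1)_++\sqrt\varepsilon\}.$$

**Lemma 2.1.** *For bounded $\kappa$, we have $q\lesssim\delta$ and $1-\kappa\psi'(\kappa q+\varepsilon)\gtrsim\delta$. If $\varepsilon\le\delta^2/4$, then $q\gtrsim\delta$. For small $y$, moving $(\kappa,\varepsilon)$ by at most $(y\delta,y\delta^2)$ changes $q$ by $O(y\delta)$ and changes $\delta$ by a factor of at most two.*

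*Proof.* With $s=\kappa q+\varepsilon$, the fixed-point equation gives

$$1-\kappa\psi'(s)=\frac\varepsilon s+\kappa\Big(\frac{\psi(s)}s-\psi'(s)\Big),\qquad(\kappa-1)s+\varepsilon=\kappa(s-\psi(s)).$$

The first three claims are immediate if $\kappa\le1/2$ or $\varepsilon\ge1$. Otherwise $s$ is bounded and $s-\psi(s)\asymp s^2$. The second identity gives $(\kappa-1)_+\lesssim s\lesssim\delta$, and the first is at least $c(\varepsilon/s+s)\gtrsim\delta$. Implicit differentiation now gives $\partial_\kappa q\lesssim1$ and $\partial_\varepsilon q\lesssim1/\delta$. □

### 2.2 Attaching one vertex

Let $o$ be a vertex. Suppose that, given a $\sigma$-field $\mathcal H$, its label is independent of the others and equals $\sigma$ with probability $p_\sigma$. Condition on $\mathcal H$, and write $\bar m,Q,\varrho$ for the quantities of the other vertices.

The data at $o$ form a Poisson process $\mathcal N$. Its indices $j$ are the other vertices and two symbols $\pm$, with $X_\pm=\pm1$. The count at $j$ has mean $\theta^{-2}\lambda_j(1+\theta X_oX_j)$, where $\lambda_j=\kappa/n$ for vertices and $\lambda_\pm=\varepsilon_o/2$. Put

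$$\lambda(f)=\sum_j\lambda_jf_j,\qquad s=\lambda(\bar m^2)=\kappa Q+\varepsilon_o.$$

Reveal $\mathcal N$ at constant speed during $[0,1]$. Let $M$ be the current posterior mean of $X_o$, and let $P^\sigma=(1+\sigma M)/2$. A superscript $\sigma$ on any other posterior quantity means that we also condition on $X_o=\sigma$. Write $\mathbb E_\sigma$ for expectation given $X_o=\sigma$. For a function $f$ of the revealed counts,

$$\mathbb E[P^\sigma f]=p_\sigma\mathbb E_\sigma f,\qquad 1-M^2\le4P^\sigma. \tag{2.3}$$

**Lemma 2.2.** *At all times, $\mathbb E_\sigma\operatorname{av}_j(m_j^\sigma-\bar m_j)^2\lesssim\varrho$. If $p_\pm=1/2$, then for every polynomial $\varphi$,*

$$\big|\mathbb E\varphi(M_t)-\mathbb E\varphi(\tanh(st+\sqrt{st}Z))\big|\le C_\varphi e^{C\varepsilon_o}(\theta s+\sqrt{s\varrho}+\varrho), \tag{2.4}$$

$$|\mathbb EM_1^2-\psi(s)|\lesssim e^{C\varepsilon_o}(\theta s^2+s\sqrt\varrho+\varrho),\qquad \mathbb EM_1^4\lesssim e^{C\varepsilon_o}(s^2+\varrho)+\theta^2\lambda(\bar m^4). \tag{2.5}$$

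*Proof.* For any spin law, let $\widetilde R=(X^1-m)\cdot(X^2-m)/n$. By (2.2), $\langle\widetilde R^2\rangle\le\varrho$, so

$$\operatorname{av}_{i,l,j}\operatorname{Cov}(X_iX_l,X_j)^2=\langle(R^2-Q^2)\widetilde R\rangle\lesssim\varrho.$$

Under $\mathbb E_\sigma$, (2.1) therefore bounds the derivatives of $\mathbb E_\sigma Q_2^\sigma$ and $\mathbb E_\sigma Q^\sigma$ by $C\mathbb E_\sigma\varrho^\sigma$. Since $\mathbb E_\sigma(Q^\sigma)^2$ is nondecreasing, Gronwall's inequality gives $\mathbb E_\sigma\varrho^\sigma\lesssim\varrho$. This proves the first claim.

Put $\hat m_j=(m_j^++m_j^-)/2$ and $r_j=P^+m_j^+-P^-m_j^-$. A count at $j$ changes $M$ by $\theta(1-M^2)\hat m_j/(1+\theta r_j)$. The bracket rate of $M$ is $\lambda(\Gamma)$, where

$$\Gamma_j=\frac{(1-M^2)^2\hat m_j^2}{1+\theta r_j}.$$

By (2.3) and the first claim,

$$\mathbb E|\lambda(\Gamma)-s(1-M^2)^2|\lesssim\theta s+\sqrt{s\varrho}+\varrho,\qquad\mathbb EM^2\lesssim s+\varrho.$$

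Let $\varphi_u(M)$ be the expected value of $\varphi$ after running the Gaussian channel for time $u$ from mean $M$. Bayes' formula shows that its first three derivatives on $[-1,1]$ are at most $C_\varphi e^{Cu}$. It solves $\partial_u\varphi_u=\frac12(1-M^2)^2\varphi_u''$. Apply Dynkin's formula to $\varphi_{s(t-t')}(M_{t'})$ and expand each jump, which is $O(\theta)$, to second order. This proves (2.4).

For the finer estimate, expand $\Gamma_j$ in $\Delta_j^\sigma=m_j^\sigma-\bar m_j$:

$$\Gamma_j=\frac{(1-M^2)^2\bar m_j^2}{1+\theta M\bar m_j}+\sum_\sigma P^\sigma\Big[\big(2\bar m_j-\sigma\theta\bar m_j^2+O(|M\bar m_j|)\big)\Delta_j^\sigma+O\big((\Delta_j^\sigma)^2\big)\Big].$$

Both $\mathbb E[P^\sigma\Delta_j^\sigma]$ and $\mathbb EM$ vanish. Hence

$$\mathbb E\lambda(\Gamma)=s\,\mathbb E(1-M^2)^2+O\big(\theta s\,\mathbb EM^2+\sqrt{s\varrho\,\mathbb EM^2}+\varrho\big).$$

Integrate and apply (2.4) to $(1-M^2)^2$ to get the first part of (2.5). The second follows because the generator of $M^4$ is at most $C(1-M^2)\lambda(M^2\hat m^2+\theta^2\hat m^4)$. □

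## 3 Overlap concentration at the critical scale

We need the overlap to within a small multiple of $\delta$, with an arbitrarily small polynomial failure probability. Call $(\kappa,\varepsilon)$ *admissible* if

$$0<\kappa\le\kappa_*+1,\qquad n\varepsilon\delta\ge K\log n.$$

For large $n$ this implies $n\delta^3\ge K\log n$. A quantity is *negligible* if, for each $A$, it is at most $n^{-A}$ once $K\ge K(A,\theta,\kappa_*)$ and $n$ is large, uniformly over admissible parameters. For polynomially bounded variables, negligible events may be discarded inside conditional expectations and time integrals, by Markov's inequality.

**Proposition 3.1.** *There is $c_0\in(0,1)$ such that the following holds with $\eta=\theta^{c_0}$. Let $(\kappa,\varepsilon)$ be admissible, and let the model have $n-1$ or $n$ vertices. Call a $\sigma$-field* near *if it lies between $\mathcal D(\kappa,\varepsilon)$ and $\mathcal D(\kappa+\eta^3\delta,\varepsilon+4\eta^3\delta^2)$, the latter enlarged by independent randomness. For each near $\sigma$-field, outside a negligible event,*

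$$|Q-q|\le\eta\delta,\qquad\varrho\le\eta^2\delta^2.$$

We begin with two pathwise estimates.

**Lemma 3.2.** *Let the data grow during $[0,1]$, with the level rising at constant speed $\dot\varepsilon$. Put $\overline Q=\sup_t\mathbb E[Q(1)\mid\mathcal F_t]$ and $z=\int_0^1m\,dt$, where absent vertices have mean zero. On the event $\overline Q\lesssim\delta$, outside probability $O(e^{-x})$,*

$$\int_0^1\frac{\|\Sigma\|^2}{n^2}dt\lesssim\frac{\delta x}{n\dot\varepsilon},\qquad\Big|\frac{z\cdot X}n-\int_0^1Q\,dt\Big|\lesssim\theta\delta+\frac{x}{\theta n\dot\varepsilon}.$$

*Proof.* By (2.1), the compensator of $Q$ grows at rate at least $\dot\varepsilon\|\Sigma\|^2/n$. Stop when $\mathbb E[Q(1)\mid\mathcal F_t]$ exceeds the assumed bound, and apply Khasminskii's lemma.

For the second estimate, add $\theta\sigma m_j$ whenever the rising level produces a count at $(j,\sigma)$, using the mean just before that count. This sum has compensator $\dot\varepsilon n\int Q$ in the data filtration, and $\dot\varepsilon z\cdot X$ when $X$ is also known. Both brackets are $O(\dot\varepsilon n\delta)$. Apply Freedman's inequality twice. □

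*Proof of Proposition 3.1.* The majority of the site counts at a vertex fails to give its label with probability at most $e^{-\varepsilon/2}$, independently over vertices. Suppose $\varepsilon\ge c\log(1/\theta)$. Then $\delta=1$, and both $Q$ and $q$ are at least $1-\theta^{c'}$ outside a negligible event. This proves the claim in that range. By choosing $c$ small, we may now assume that $e^{C\varepsilon}(1+\varepsilon)^2\lesssim\theta^{-1/3}$ in Lemma 2.2. Put $\zeta=\theta^{1/2}$ and $g(y)=\psi(\kappa y+\varepsilon)-y$.

*Step 1: a balance identity.* Let $L=\zeta\delta n$. A *window* starts with a number of vertices within $3L$ of $n$ and a level within $\zeta\delta^2$ of $\varepsilon$. During $[0,1]$ the level rises at speed $\zeta\delta^2$. New vertices arrive at rate $L$, each with its pair counts and its site counts at the current level. We stop the arrivals at $2L$, which matters with probability $e^{-cL}$.

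Take $x=c_\theta n\delta^3$ with $c_\theta$ small. We claim that on $\overline Q\lesssim\delta$, outside probability $O(e^{-x})$,

$$\Big|\int_0^1g(Q)\,dt\Big|\lesssim\zeta\delta^2. \tag{3.1}$$

Lemma 3.2 and (2.2) give $\int\varrho\le\theta^4\delta^2$. Let $Y_i$ be the squared posterior mean of the $i$th newcomer on arrival. Superscripts $\mathrm{bef}$ and $\mathrm{aft}$ denote values just before and after an arrival.

In forward time, the conditional moments of $Y_i$ are given by (2.5). In backward time, condition on the arrival times and on all time-stamped data modulo permutations of the $N_i$ vertices present after the $i$th arrival. These $\sigma$-fields decrease in $i$, and the $i$th one determines every later $Y_{i'}$. By exchangeability the newcomer is uniform among the $N_i$ vertices. Its backward moments are therefore

$$(n/N_i)Q_i^{\mathrm{aft}}\quad\text{and}\quad(n/N_i)F_i^{\mathrm{aft}},\qquad\text{where }F=\operatorname{av}_jm_j^4.$$

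Compare sums with their compensators, backward and forward. Since $F$ is a submartingale,

$$L\int F\lesssim\sum_iF_i^{\mathrm{aft}}+x\lesssim\sum_iY_i^2+x\lesssim\theta^{-1/3}L\delta^2+\theta^2L\int F+x.$$

Thus the forward and backward martingales of $\sum_iY_i$ have brackets $O(\theta^{-1/3}L\delta^2)$. By the first claim of Lemma 2.2, the sum $\sum_i(Q_i^{\mathrm{aft}}-Q_i^{\mathrm{bef}})$ has compensator and bracket $O(1+L\int\varrho)$. Also $n/N_i=1+O(\zeta\delta)$. Freedman's inequality now shows that consecutive terms of

$$L\int\psi(\kappa Q+\varepsilon),\qquad\sum_iY_i,\qquad\sum_iQ_i^{\mathrm{aft}},\qquad\sum_iQ_i^{\mathrm{bef}},\qquad L\int Q$$

differ by $O(\zeta L\delta^2)$. This is (3.1).

*Step 2: the upper bound.* We show that whenever $n\delta^3\ge K\log n$, the data $\mathcal D(\kappa,\varepsilon)$ satisfy

$$\mathbb E\big(\sqrt{Q_2}-q-C\zeta\delta\big)_+\le e^{-c'_\theta n\delta^3}. \tag{3.2}$$

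Start a window at these data. If $\delta>1/4$, then $\overline Q\lesssim\delta$ automatically. Otherwise the window lies inside the model with $n'=n+\lceil2L\rceil$ vertices and parameters $(\kappa n'/n,4\delta^2)$ in its own normalization. That model has distance between $2\delta$ and $4\delta$. By downward induction on the dyadic scale of $\delta$ and Doob's inequality, $\overline Q\lesssim\delta$ outside probability $C\delta^{-1}e^{-8c'_\theta n\delta^3}$. The constant in this bound comes from Lemma 2.1 and does not grow during the induction. Over the whole induction, $\kappa$ grows by a factor of at most two.

By (3.1) and concavity, $g(\int Q)\ge-C\zeta\delta^2$. Since $g(q)=0$ and $g'(q)\le-c\delta$, we get $\int Q\le q+C\zeta\delta$. The same bound holds for $\int\sqrt{Q_2}$. The submartingale property gives (3.2), if $c'_\theta$ is small and $K$ is large.

By Jensen's inequality, (3.2) passes to smaller $\sigma$-fields. By Doob's inequality, a path that ends inside $\mathcal D(\kappa,\varepsilon)$ has $\overline Q\le q+C\zeta\delta$ outside a negligible event.

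*Step 3: the lower bound when $\varepsilon\ge\zeta^{1/2}\delta^2/4$.* Use a window that ends at level $\varepsilon$ with at most $n-1$ vertices. Put $h=g(0)/q\gtrsim\zeta^{1/2}\delta$. Concavity gives $g(y)\ge h(q-y)$ on $[0,q]$. Since $g''$ is bounded, $g(y)\ge-C(h+\delta)\zeta\delta$ on $[q,q+C\zeta\delta]$. So (3.1) yields $\int Q\ge q-C\zeta^{1/2}\delta$.

Apply Lemma 3.2 with $x=A\log n$. Outside a negligible event,

$$z\cdot X/n\ge q-C\zeta^{1/2}\delta,\qquad|z|^2/n\le q+C\zeta\delta.$$

The vector $z$ is a function of $\mathcal D(\kappa,\varepsilon)$ and independent randomness. For any finer $\sigma$-field, the first inequality therefore holds with $m$ in place of $X$, outside a negligible event. Cauchy–Schwarz gives $Q\ge q-C\zeta^{1/2}\delta$.

*Step 4: the lower bound for smaller $\varepsilon$.* Here $q\asymp\delta$. Join $(\kappa-\zeta^{1/4}\delta,\varepsilon/2)$ to $(\kappa,\varepsilon+\zeta^{1/2}\delta^2)$ by two paths. The first goes diagonally to $(\kappa,\varepsilon)$ and then raises the level. The second raises the level and then raises $\kappa$.

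The log-likelihood ratio against the null law changes by the same amount on both paths. Its jumps are bounded, and its compensator has rate

$$(1+O(\theta))\,n\big(\dot\kappa Q_2/4+\dot\varepsilon Q/2\big)+O(\dot\kappa).$$

Its bracket is at most a constant times its compensator. By Step 2, the changes of level contribute $O(n\zeta^{1/2}\delta^3)$. Step 3 applies along the last leg of the second path. Comparing the compensators by Freedman's inequality gives, on the diagonal leg,

$$\int_0^1Q_2\,dt\ge q^2-C\zeta^{1/4}\delta^2.$$

On that leg $n\dot\varepsilon\delta\ge\frac12K\log n$, so Lemma 3.2 gives $\int\varrho\le\theta\delta^2$ outside a negligible event. Since $Q\le q+C\zeta\delta$, it follows that $\int Q\ge q-C\zeta^{1/4}\delta$. The argument with $z$ from Step 3 transfers this bound to every finer $\sigma$-field.

Finally, apply the lower bound at $(\kappa,\varepsilon)$ and (3.2) at the upper end of the near range. For small $c_0$, both $Q$ and $\sqrt{Q_2}$ are $q+O(\eta^3\delta)$. This proves the proposition. □

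## 4 Variances of data-dependent observables

This section contains the main estimate. It concerns a polynomial of degree two in the spins whose coefficients depend on the data. Such a polynomial can have large posterior variance only if its coefficients react strongly to one more count.

Fix admissible parameters and write $\mathcal D_0=\mathcal D(\kappa,\varepsilon)$. Define the speeds

$$\dot\varepsilon=\eta^3\delta^2,\qquad\dot\kappa=\frac{\eta^3\delta}{\log^2(1/\theta)}. \tag{4.1}$$

Thus $\beta_e=\dot\kappa/n$ for pairs and $\beta_e=\dot\varepsilon/2$ for signed sites. Put $\xi_e=\sqrt{\beta_e}\chi_e$.

**Proposition 4.1.** *Let $B$ be a matrix function of $\mathcal D_0$, with columns $B_e$ and $\|B\|\le n^2$. Put $Y=B\xi$ and $\mathcal J(B)=\sum_e\dot\nu_e\mathbb E\|D_eB\|^2$. Up to a negligible term,*

$$\mathbb E\operatorname{Var}(Y\mid\mathcal D_0)\le C_\theta\,\mathbb E\|B\|^2+\eta^{1/5}\mathcal J(B).$$

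We omit negligible events and additive terms throughout the section. For near $\sigma$-fields $\mathcal G\subset\mathcal G'$, Proposition 3.1 and (2.2) give

$$Q\lesssim\delta,\quad\|\Sigma\|\le\eta\delta n,\quad\max_j\operatorname{av}_l\Sigma_{jl}^2\le\eta\delta,\quad\mathbb E[\operatorname{av}_j(m_j'-m_j)^2\mid\mathcal G]\lesssim\eta\delta. \tag{4.2}$$

The third bound uses $(\Sigma^2)_{jj}\le\|\Sigma\|_{\mathrm{op}}\Sigma_{jj}$.

### 4.1 Reduction to one vertex

Let $t$ be uniform on $[0,1]$, and let $r$ be an independent exponential variable of rate $\sqrt\eta\,\delta$. Both are known, and expectations include them. Set

$$\mathcal D=\mathcal D(\kappa+t\dot\kappa,\ \varepsilon+t\dot\varepsilon+r/n),\qquad\mathcal D^*=\mathcal D(\kappa+\dot\kappa,\ \varepsilon+2\dot\varepsilon).$$

The event $r>n\dot\varepsilon$ is negligible, so we may take $\mathcal D\subset\mathcal D^*$. The matrix $B$ keeps its value at $\mathcal D_0$. Unmarked posterior quantities refer to $\mathcal D$, and superscripts $0$ and $*$ refer to $\mathcal D_0$ and $\mathcal D^*$. Define

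$$u_j=\operatorname{Cov}(Y,X_j),\quad U=\mathbb E\operatorname{av}_j|u_j|^2,\quad J=\frac{\mathcal J(B)}{n\dot\kappa},\quad J_0=\frac{\mathbb E\|B\|^2}n.$$

**Lemma 4.2.** *We have $\mathbb E\operatorname{Var}(Y\mid\mathcal D_0)\lesssim\mathbb E\|B\|^2+n\dot\varepsilon U$.*

*Proof.* Let $T_{jl}$ be the third joint cumulant of $Y,X_j,X_l$. As $r$ increases, a count at $(j,\sigma)$ changes $u_l$ by

$$\frac{\sigma\theta T_{jl}}{1+\sigma\theta m_j}-\frac{\theta^2u_j\Sigma_{jl}}{(1+\sigma\theta m_j)^2}.$$

The drift of $u_l$ is $-\operatorname{av}_ju_j\Sigma_{jl}/(1-\theta^2m_j^2)$. Let $U(r)$ denote $U$ conditioned on $r$. By (4.2),

$$U'(r)\ge c\,\mathbb E[\operatorname{av}_{j,l}|T_{jl}|^2\mid r]-C\eta\delta U(r).$$

Integration by parts against the exponential density gives $\mathbb E\operatorname{av}_{j,l}|T_{jl}|^2\lesssim\sqrt\eta\,\delta U$.

Now reveal the extra level $r/n$ first, and then let $t$ run from $0$ to $1$. We have $\sum_j|u_j|^2\le\|\Sigma\|_{\mathrm{op}}\operatorname{Var}Y$. So the first stage removes at most a fraction $C\eta\delta\,\mathbb Er=C\sqrt\eta$ of the expected variance. In the second stage,

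$$\operatorname{Cov}(Y,X_jX_l)=m_ju_l+m_lu_j+T_{jl},$$

and (2.1) bounds the loss by $Cn(\dot\varepsilon+\dot\kappa\delta)U\lesssim n\dot\varepsilon U$. If $N_e$ counts the arrivals in that stage, then $\sum_eB_e\sqrt{\beta_e}(N_e-\dot\nu_e)/(\theta\dot\nu_e)$ estimates $Y$ with mean square error at most $2\mathbb E\|B\|^2$. This bounds the remaining variance. □

We next detach a vertex $o$. Choose $\varepsilon_*\ge1$ such that $k(1+3k)e^{-\varepsilon_*/2}\le1/2$ for $k=\kappa_*+2$. Let $\mathcal N$ consist of all pair counts at $o$ in $\mathcal D$, together with the following site counts at $o$:

- all of them, if $\varepsilon\le\varepsilon_*$;
- an independent thinning of those in $\mathcal D_0$ to level $\varepsilon_*$, if $\varepsilon>\varepsilon_*$.

Let $\mathcal H$ be the rest of $\mathcal D$, and let $\mathcal N_0,\mathcal H_0$ be the parts lying in $\mathcal D_0$. This is the setting of §2.2, with $\lambda(1)\le C$ and $s\lesssim\delta$. In the first case $p_\pm=1/2$, and in the second $\delta=1$.

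Write $\mathbb E_X$ for expectation over $\mathcal N$ given $X$ and $\mathcal H$. Because $\lambda(1)\le C$, the null law and the laws of $\mathcal N$ under $\mathbb E_X$, $\mathbb E_\pm$, and $\mathbb E[\,\cdot\mid\mathcal H]$ have mutual densities with bounded second moments. For the product laws this is the Poisson moment formula, and for the mixtures it follows by Jensen's inequality. The same holds for $\mathcal N_0$. Given $X_o=\sigma$, the pair counts at $o$ are site counts of sign $\sigma$ on the other vertices. Hence (4.2) applies to both $\sigma$-conditioned posteriors under any of these laws.

Let $B^o$ be the average of $B$ when $\mathcal N_0$ is resampled from the null law. Put

$$F=\|B-B^o\|,\quad Y^o=\sum_{e\not\ni o}B^o_e\xi_e,\quad v=\operatorname{Cov}(Y^o,X_o),\quad\bar u_j=\operatorname{Cov}(Y^o,X_j\mid\mathcal H).$$

The function $Y^o$ depends on neither $\mathcal N$ nor $X_o$. From now on $o$ is uniform and is included in expectations. Let

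$$V=\mathbb E|v|^2,\quad\bar U=\mathbb E\operatorname{av}_j|\bar u_j|^2,\quad\bar W=\mathbb E\operatorname{av}_j\bar m_j^2|\bar u_j|^2,\quad\omega_j=\operatorname{Var}(m_j^*\mid\mathcal D_0).$$

Although $\operatorname{av}_j\omega_j\lesssim\eta\delta$, individual values can be of order one. The next lemma shows that $F$ cannot concentrate on such vertices without making $J$ much larger.

**Lemma 4.3.** *We have $\mathbb EF^2\lesssim J$ and $\mathbb E[F^2\omega_o]\lesssim\sqrt\eta\,J$.*

*Proof.* Let $I=\theta^{-2}\mathbb E_X\lambda(\|DB\|^2)$, with the weights of $\mathcal N_0$. These weights are at most $C\beta_e/\dot\kappa$, so $\mathbb EI\lesssim J$. By (1.1), $\operatorname{Var}_XB\lesssim I$. The density bound gives $\|B^o-\mathbb E_XB\|^2\lesssim\operatorname{Var}_XB$. Thus $\mathbb E_XF^2\lesssim I$.

Call the counts of $\mathcal D^*$ outside $\mathcal D_0$ that do not involve $o$ the *future*. Let $H$ be the total variation distance between its laws given $(\mathcal D_0,X_o=1)$ and $(\mathcal D_0,X_o=-1)$. The future moves the mean of $X_o$ by at most $H$ in expected absolute value. By (2.1), the remaining new counts add variance $O(\dot\kappa+\dot\varepsilon)$. Hence $\omega_o\lesssim H+\eta^3$.

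Here let $m_j^\sigma$ be the mean given $(\mathcal D_0,X_o=\sigma)$, and let $m_j^{\sigma\dagger}$ be the mean given also the future. One more count at $j$ multiplies the law of the future by $(1+\sigma\theta m_j^{\sigma\dagger})/(1+\sigma\theta m_j^\sigma)$. By (4.2),

$$|D_jH|\lesssim\theta,\qquad\lambda\big((DH)^2\big)\lesssim\theta^2\eta.$$

Reveal $\mathcal N_0$ gradually under $\mathbb E_\sigma$. Its mutual information with the future grows at rate at most $C\mathbb E_\sigma\lambda((m^{\sigma\dagger}-m^\sigma)^2)\lesssim\eta$, where the means now use the counts revealed so far. Compare both laws of the future with its law given $\mathcal H_0$. Pinsker's inequality and the density bound give $\mathbb E_XH\lesssim\sqrt\eta$.

Finally, $|D_jF^2|\le2F\|D_jB\|+\|D_jB\|^2$. The covariance identity in (1.1) yields

$$\mathbb E_X[F^2H]\lesssim\sqrt\eta\,\mathbb E_XF^2+\sqrt{\eta\,I\,\mathbb E_XF^2}+\theta I\lesssim\sqrt\eta\,I.\qquad\square$$

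Put $c_j=\operatorname{Cov}(\xi,X_j)$. By (2.1), $|c_j|^2$ is at most twice the bracket rate of $m_j$ in the variable $t$. Since $t$ is uniform,

$$\mathbb E[|c_j|^2\mid\mathcal D_0]\le2\omega_j,\qquad|\operatorname{Cov}(Y-Y^o,X_j)|\le F|c_j|+F_0, \tag{4.3}$$

where $F_0^2=(\dot\kappa+\dot\varepsilon)\sum_{e\ni o}|B_e|^2$ has expectation $O(\delta J_0)$. With Lemma 4.3, this gives

$$\mathbb E\operatorname{av}_j|\operatorname{Cov}(Y-Y^o,X_j)|^2\lesssim\eta\delta J+\delta J_0,\qquad\mathbb E|u_o-v|^2\lesssim\sqrt\eta\,J+\delta J_0. \tag{4.4}$$

Let $u_j^\sigma$ be the covariance of $Y^o$ and $X_j$ in the $\sigma$-conditioned filter of §2.2.

**Lemma 4.4.** *At every time of that filter,*

$$\mathbb E\,\mathbb E_\sigma\operatorname{av}_j|u_j^\sigma-\bar u_j|^2\lesssim\sqrt\eta\,\delta\bar U,\qquad\mathbb E\,\mathbb E_\sigma\operatorname{av}_j|u_j^\sigma|^2\le(1+C\sqrt\eta\,\delta)\bar U,$$

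*and $\mathbb E_\sigma(m_j^\sigma-\bar m_j)^2\lesssim\eta\delta$ for each $j$. Moreover,*

$$\bar U\le(1+C\eta^{1/4}\delta)U+C\eta^{3/4}J+C_\theta J_0. \tag{4.5}$$

*Proof.* The bound on $m_j^\sigma$ follows from (2.1) and (4.2). For a $\sigma$-field $\mathcal G\supset\mathcal H$, put $u_j^{\mathcal G}=\operatorname{Cov}(Y^o,X_j\mid\mathcal G)$ and $\mathcal U(\mathcal G)=\mathbb E\operatorname{av}_{j\ne o}|u_j^{\mathcal G}|^2$.

Starting from $\mathcal H$, reveal site counts of sign $\sigma$ and then of sign $-\sigma$ on the vertices $j\ne o$, with weights $\lambda_j$. The first half of this path is the $\sigma$-conditioned filter. The endpoint $\mathcal H^+$ amounts to increasing $r$ by $2(\kappa+t\dot\kappa)$. Because $r$ is exponential,

$$\mathcal U(\mathcal H^+)\le(1+C\sqrt\eta\,\delta)\bar U.$$

Let $\mathcal U_{\max}$ be the supremum of $\mathcal U$ on the path, and take $\mathcal G\subset\mathcal G'$ on it. Let $\Delta Y$ and $\Delta m$ be the changes in the posterior means of $Y^o$ and $X$. Total covariance gives $u_j^{\mathcal G}=\mathbb E[u_j^{\mathcal G'}+\Delta Y\Delta m_j\mid\mathcal G]$. By (2.1) and (4.2),

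$$\mathbb E|\Delta Y|^2\lesssim\mathcal U_{\max},\qquad\|\mathbb E[\Delta m\,\Delta m^{\mathsf T}\mid\mathcal G]\|_{\mathrm{op}}\lesssim\eta^2\delta^2n.$$

Cauchy–Schwarz therefore gives

$$\mathcal U(\mathcal G')-\mathcal U(\mathcal G)=\mathbb E\operatorname{av}_j|u_j^{\mathcal G'}-u_j^{\mathcal G}|^2+O(\eta\delta\,\mathcal U_{\max}). \tag{4.6}$$

Taking $\mathcal G'=\mathcal H^+$ bounds $\mathcal U_{\max}$. Taking $\mathcal G=\mathcal H$ then proves the first estimate.

The pair counts at $o$ can be generated by selecting the added counts of sign $X_o$. So the increments from $\mathcal H$ to $\mathcal D$ are conditional expectations of those from $\mathcal H$ to $\mathcal H^+$. Thus (4.6) also holds for $(\mathcal H,\mathcal D)$, and $\bar U\le(1+C\eta\delta)\mathcal U(\mathcal D)$. Now (4.4) and Young's inequality with parameter $\eta^{1/4}\delta$ give (4.5). □

### 4.2 The cavity contraction

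The contraction gains only order $\delta$, so the leading term cannot be approximated crudely. We write it as an exact martingale variance minus a deficit, and linearize only the deficit.

**Lemma 4.5.** *We have $V\le(1-c\delta)\bar U+C\eta^{1/4}\bar W$.*

*Proof.* Call an error *acceptable* if its expectation is $O(\eta^{1/4}(\delta\bar U+\bar W))$. Put

$$\mathsf U=\lambda(|\bar u|^2),\qquad\mathsf g=\lambda(\bar m\bar u),$$

where $\bar u_\pm=0$. Then $|\mathsf g|^2\le s\mathsf U\lesssim\delta\mathsf U$. Let $Z^\sigma$ be the total change in the mean of $Y^o$ in the $\sigma$-conditioned filter, and let $y=(Z^+-Z^-)/2$. Since $v=(1-M^2)y$,

$$|v|^2=\sum_\sigma P^\sigma|Z^\sigma|^2-\mathsf D,\qquad\mathsf D=\Big|\sum_\sigma P^\sigma Z^\sigma\Big|^2+M^2(1-M^2)|y|^2. \tag{4.7}$$

*The leading term.* By (2.1), its conditional mean is the time integral of

$$\sum_\sigma p_\sigma\mathbb E_\sigma\lambda\Big(\frac{|u^\sigma|^2}{1+\sigma\theta m^\sigma}\Big).$$

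Coordinatewise, the fraction equals

$$|u^\sigma|^2-\sigma\theta m^\sigma|\bar u|^2+O\big(\theta(m^\sigma)^2|\bar u|^2+\theta|u^\sigma-\bar u|^2\big).$$

The middle term has mean $-\sigma\theta\bar m|\bar u|^2$. It cancels when $p_\pm=1/2$, and otherwise it is acceptable because $\delta=1$. By Lemma 4.4, the leading term has expectation at most $\mathbb E\mathsf U$ plus an acceptable error.

*Linearizing the deficit.* Let $\Xi=\theta\sum_j\bar u_j(\mathcal N_j-\theta^{-2}\lambda_j)$. Write $\widetilde{\mathcal N}$ for the counts compensated under $\mathbb E_\sigma$. Then $Z^\sigma=\sigma\Xi-\mathsf g+R^\sigma$, where

$$R^\sigma=\sigma\theta\sum_j\int\Big(\frac{u_j^\sigma}{1+\sigma\theta m_j^\sigma}-\bar u_j\Big)d\widetilde{\mathcal N}_j-\int\lambda\big(\bar u(m^\sigma-\bar m)\big).$$

Lemma 4.4 gives $\mathbb E\,\mathbb E_\sigma|R^\sigma|^2\lesssim\sqrt\eta(\delta\bar U+\bar W)$. Dropping $R^\pm$ from $\mathsf D$ leaves

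$$\mathsf D_0=|M\Xi-\mathsf g|^2+M^2(1-M^2)|\Xi|^2,\qquad\big(\sqrt{\mathsf D}-\sqrt{\mathsf D_0}\big)^2\lesssim\sum_\sigma P^\sigma|R^\sigma|^2. \tag{4.8}$$

Condition on $\mathcal H$. Since $\mathbb E[M\Xi]=\mathbb E[X_o\Xi]=\mathsf g$,

$$\mathbb E\mathsf D_0=\mathbb E[\varphi(M)|\Xi|^2]-|\mathsf g|^2,\qquad\varphi(M)=1-(1-M^2)^2.$$

Let $w$ be the density of the law of $\mathcal N$ against the null law, and put $\Phi=w\varphi(M)$. The Mecke formula gives

$$\mathbb E[\varphi(M)|\Xi|^2]=\sum_j\lambda_j|\bar u_j|^2\,\mathbb E_{\mathrm{null}}(\Phi+D_j\Phi)+\theta^{-2}\sum_{j,l}\lambda_j\lambda_l\,\bar u_j\cdot\bar u_l\,\mathbb E_{\mathrm{null}}D_jD_l\Phi.$$

To evaluate the differences, let $\phi(x_+,x_-)=(x_++x_-)\varphi\big(\frac{x_+-x_-}{x_++x_-}\big)$. Adding counts replaces $\Phi$ by $w\,\phi(P^+k^+,P^-k^-)$. For one count at $j$, we have $k^\sigma=1+\sigma\theta m_j^\sigma$. For two counts at $j,l$,

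$$k^\sigma=(1+\sigma\theta m_j^\sigma)(1+\sigma\theta m_l^\sigma)+\theta^2\Sigma_{jl}^\sigma.$$

The function $\phi$ has bounded derivatives in the relevant region, and its gradient at $(P^+,P^-)$ is $O(|M|)$. Hence

$$|D_j\Phi|\lesssim\theta w\Big(M^2+\sum_\sigma P^\sigma(m_j^\sigma)^2\Big).$$

Since $\mathbb EM^2\lesssim\delta$, the single sum is $\mathsf U\,\mathbb E\varphi(M)$ up to an acceptable error.

The main term of $D_jD_l\Phi$ is $w\theta^2\bar m_j\bar m_l$ times

$$(x_+\partial_+-x_-\partial_-)^2\phi(P^+,P^-)=1-\chi(M),\qquad\chi(M)=9(1-M^2)^2-12(1-M^2)^3.$$

Every derivative in $k^\sigma$ carries a factor $P^\sigma$. Taylor's theorem and Cauchy–Schwarz bound the contribution of the remainder to the double sum by

$$C\mathsf U\,\mathbb E\sum_\sigma P^\sigma\Big[\theta\lambda\big((m^\sigma)^2\big)+\lambda\big((m^\sigma-\bar m)^2\big)+\sqrt{s\,\lambda\big((m^\sigma-\bar m)^2\big)}+\frac{\|\Sigma^\sigma\|}n\Big]\lesssim\sqrt\eta\,\delta\mathsf U.$$

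Thus $\mathbb E\mathsf D_0=\mathsf U\,\mathbb E\varphi(M)-|\mathsf g|^2\mathbb E\chi(M)$ up to an acceptable error. In particular, the full expectation of $\mathsf D_0$ is $O(\delta\bar U+\bar W)$. By (4.8) and Cauchy–Schwarz, replacing $\mathsf D$ by $\mathsf D_0$ is acceptable. We conclude that, up to an acceptable error,

$$V\le\mathbb E\big[\mathsf U(1-M^2)^2+|\mathsf g|^2\chi(M)\big]. \tag{4.9}$$

*The coefficients.* Suppose $\varepsilon\le\varepsilon_*$. By (2.4) and Proposition 3.1, the conditional mean of $(1-M^2)^2$ is $\psi'(\kappa q+\varepsilon)+O(\eta\delta)$. The Gaussian value for $\chi(M)$ is

$$e^{-s/2}\,\mathbb E(\operatorname{sech}^3)''(\sqrt sZ)=2e^{-s/2}\frac{d}{ds}\mathbb E\operatorname{sech}^3(\sqrt sZ)\le0.$$

Since $\mathbb E\mathsf U\le(\kappa+\dot\kappa)\bar U$, Lemma 2.1 proves the claim in this case.

If $\varepsilon>\varepsilon_*$, the site counts in $\mathcal N$ have Hellinger affinity at most $e^{-\varepsilon_*/2}$ under the two values of $X_o$. So $\mathbb E[1-M^2\mid\mathcal H]\le e^{-\varepsilon_*/2}$ for every prior. Also $|\chi(M)|\le3(1-M^2)$ and $|\mathsf g|^2\le(\kappa+\dot\kappa)\mathsf U$. By the choice of $\varepsilon_*$, the right side of (4.9) is at most $\bar U/2$. □

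### 4.3 Atypical vertices

It remains to show that little of $U$ sits at vertices where $m_o^2$ or $\omega_o$ is large. The reason is that one neighbor passes on only a fraction $O(\theta^2)$ of either weight.

**Lemma 4.6.** *There is a constant $\delta_1>0$ such that, for $\delta\le\delta_1$,*

$$\bar W\lesssim\delta(U+\bar U)+\sqrt\eta\,J+J_0,\qquad\mathbb E[\omega_o|v|^2]\lesssim\sqrt\eta\,\big(\delta(U+\bar U)+J\big)+J_0.$$

*Proof.* Here $\varepsilon\le\varepsilon_*$, and $V\lesssim\bar U$ by Lemma 4.5. Put

$$h_j=|m_j^+|+|m_j^-|,\qquad e_j=\sum_\sigma P^\sigma|u_j^\sigma-\bar u_j|+|\operatorname{Cov}(Y-Y^o,X_j)|.$$

Both $\operatorname{av}_jh_j^2$ and $\lambda(h^2)$ are $O(\delta)$. Lemma 4.4 and (4.4) give $\mathbb E\operatorname{av}_je_j^2\lesssim\sqrt\eta\,\delta\bar U+\eta\delta J+\delta J_0$. Use $v=(1-M^2)y$, the jump formula (2.1), and the identity

$$\operatorname{Cov}(Y^o,X_j)=\sum_\sigma P^\sigma u_j^\sigma+\tfrac12(m_j^+-m_j^-)v.$$

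They give

$$|\bar u_j|+\theta^{-1}|D_jv|\lesssim|u_j|+h_j|v|+e_j. \tag{4.10}$$

We treat two weights together. In the first case let $\gamma_j=|m_j|$ and $\alpha=1$. In the second let $\gamma_j=\sqrt{\omega_j}$ and $\alpha=\sqrt\eta$. In both, $\operatorname{av}_j\gamma_j^2+\lambda(\gamma^2)\lesssim\alpha\delta$. We claim that

$$|D_j\gamma_o|\lesssim\theta\big(\gamma_j+|m_j^0|\gamma_o+k_{oj}\big), \tag{4.11}$$

where $k$ is symmetric and bounded, and each of its rows has mean square $O(\eta\delta)$.

In the first case this is (2.1), with $k_{oj}=|\Sigma_{oj}|$. In the second, take $k_{oj}^2=(\Sigma_{oj}^0)^2+\mathbb E[(\Sigma_{oj}^*)^2\mid\mathcal D_0]$. Write $p=\langle X_oX_j\rangle$ and

$$\Upsilon=|m_j^0||m_o^*-m_o^0|+|m_j^*-m_j^0|+|\Sigma_{oj}^0|+|\Sigma_{oj}^*|.$$

A count added to $\mathcal D_0$ multiplies the law of the later data by $(1+\theta p^*)/(1+\theta p^0)=1+O(\theta\Upsilon)$. This changes the variance of $m_o^*$ by $O(\theta\|\Upsilon\|_2\sqrt{\omega_o})$, where the norm is conditional on $\mathcal D_0$. The count also adds $\theta(m_j^*-m_o^*p^*)/(1+\theta p^*)$ to $m_o^*$, and this is a $\mathcal D_0$-measurable constant plus $O(\theta\Upsilon)$. So the standard deviation changes by $O(\theta\|\Upsilon\|_2)$, which proves (4.11).

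Next we show that $\mathbb E_X\gamma_o^2\lesssim\alpha\delta$. By (2.4) and Proposition 3.1,

$$\mathbb E[m_o^2\mid\mathcal H]\lesssim\delta,\qquad\mathbb E[\omega_o\mid\mathcal H_0]=\mathbb E[(m_o^*)^2-(m_o^0)^2\mid\mathcal H_0]\lesssim\eta\delta.$$

The density bound gives $(\mathbb E_X\gamma_o)^2\lesssim\alpha\delta$. By (1.1) and (4.11), $\operatorname{Var}_X\gamma_o\lesssim\alpha\delta+\delta\,\mathbb E_X\gamma_o^2$. For small $\delta_1$, the last term can be absorbed.

Now apply the variance bound in (1.1) to $\gamma_ov$:

$$\mathbb E_X[\gamma_o^2|v|^2]\le\mathbb E_X\gamma_o^2\;\mathbb E_X|v|^2+C\theta^{-2}\,\mathbb E_X\lambda\Big(\big(\gamma_o^2+(D\gamma_o)^2\big)|Dv|^2+(D\gamma_o)^2|v|^2\Big).$$

Let $W_v=\mathbb E[\gamma_o^2|v|^2]$ and $W=\mathbb E\operatorname{av}_j\gamma_j^2|u_j|^2$. Insert (4.10) and (4.11). In the terms containing $|u_j|^2$, average over $o$ first, since $u_j$ does not depend on $o$. This gives

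$$W_v\lesssim\alpha\delta(U+\bar U)+\delta W_v+\theta^2W+\eta\delta J+\delta J_0.$$

By (4.4), $W\lesssim W_v+\sqrt\eta J+\delta J_0$. Absorbing the terms $\delta W_v$ and $\theta^2W$ yields

$$W+W_v\lesssim\alpha\delta(U+\bar U)+\sqrt\eta\,J+J_0.$$

The second weight gives the second claim. For the first claim, use the first weight, (4.10), Lemma 4.4, and $|\bar m_j|\le|m_j|+|m_j-\bar m_j|$. □

*Proof of Proposition 4.1.* By (4.3),

$$U\le V+2\,\mathbb E\big[|v|(F|c_o|+F_0)\big]+\mathbb E|u_o-v|^2.$$

Conditioning on $\mathcal D_0$ and using Cauchy–Schwarz in two ways gives

$$\mathbb E[|v|F|c_o|]\lesssim\min\Big\{\sqrt{\mathbb EF^2\;\mathbb E[\omega_o|v|^2]},\ \sqrt{\mathbb E[F^2\omega_o]\,V}\Big\}.$$

For $\delta\le\delta_1$, use the first bound and Lemma 4.6. For $\delta>\delta_1$, use the second bound, Lemma 4.3, and $\bar W\le\bar U$. In both cases, Lemma 4.5, (4.4), and (4.5) give

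$$U\le(1-c\delta)U+C\eta^{1/4}(\delta U+J)+C_\theta J_0.$$

Hence $\delta U\lesssim\eta^{1/4}J+C_\theta J_0$. By (4.1),

$$n\dot\varepsilon U\lesssim\eta^{1/4}\log^2(1/\theta)\,\mathcal J(B)+C_\theta\mathbb E\|B\|^2.$$

Lemma 4.2 completes the proof. □

## 5 Conservation of slow covariance

Let $x^j$ be $x$ with its $j$th spin flipped. We use the Dirichlet form

$$\mathcal E(f)=\sum_j\big\langle|f(X^j)-f(X)|^2\big\rangle.$$

It is linear in the posterior, so for fixed $f$ it is a martingale as data are added. Test functions may depend on the data and take values in any Euclidean space. Put $\varepsilon_1=20\log(1/\theta)$.

### 5.1 The strongly observed model

**Lemma 5.1.** *For every $A$ there is $C_{A,\theta}$ such that, for $\kappa\le\kappa_*+1$, data $\mathcal D(\kappa,\varepsilon_1)$, and $|f|\le1$,*

$$\mathbb E\operatorname{Var}f\le n^{C_{A,\theta}}\,\mathbb E\mathcal E(f)+n^{-A}.$$

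*Proof.* Let $X,X'$ be conditionally independent samples from the posterior $\pi$. Each has the planted joint law with the data. The majority of the site counts misses each coordinate of $X$ with probability at most $\theta^{10}$, independently of other vertices and of the graph given $X$.

If $X$ and $X'$ disagree on a connected set of $\ell$ vertices, the majority misses one of them on half of that set. The expected number of connected $\ell$-sets is at most $n(C\theta^{-2})^\ell$. So such a set exists with probability at most $2n(C\theta^{-2})^\ell2^\ell\theta^{5\ell}$. Given a spanning tree on at most $\ell$ vertices, the number of further edges among them is Poisson with mean $O(\theta^{-2}\ell^2/n)$.

Take $\ell=C_A\log n$. Outside probability $n^{-A}/2$, every component of the disagreement set has at most $\ell$ vertices and $2\ell$ edges. Also, both total spins are $O_A(\sqrt{n\log n})$. Call such a pair good.

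Give the vertices independent uniform marks. Order the components by the marks of their least vertices, and order each component by index. Exchange the spins of $X$ and $X'$ one at a time in this order, obtaining intermediate pairs $(x,x')$.

Let $s_1,s_2,\dots$ be the sums of $X$ over the components. By Doob's inequality for the marks, with probability at least $1/2$ all their partial sums in this order are at most $C(|\sum_is_i|+(\sum_is_i^2)^{1/2})$. For a good pair, all intermediate total spins are then $O_A(\sqrt{n\log n})$.

Site factors are preserved by the exchange. Only the edges inside the current component change the product of edge factors. The remaining factor of $\pi$ is $\exp\{-\kappa(\sum_jx_j)^2/(2\theta n)\}$. Hence

$$\pi(X)\pi(X')\le n^{C_{A,\theta}}\pi(x)\pi(x').$$

For fixed marks, the pair $(x,x')$ and the step number determine $(X,X')$. Apply Cauchy–Schwarz along each path and sum over $x'$. This bounds the contribution of good pairs to the variance by $n^{C_{A,\theta}}\mathcal E(f)$. □

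### 5.2 Returning to the critical scale

**Proposition 5.2.** *For every $A$ there are $K$ and $C_{A,\theta}$ with the following property. For admissible $(\kappa,\varepsilon)$ with $\kappa\le\kappa_*$ and $\varepsilon\le\varepsilon_1$, data $\mathcal D(\kappa,\varepsilon)$, and $|f|\le1$,*

$$\mathbb E\operatorname{Var}f\le n^{C_{A,\theta}}\,\mathbb E\mathcal E(f)+n^{-A}.$$

*Proof.* Let the parameters evolve by (4.1) until the level reaches $\varepsilon_1$. Since $\dot\varepsilon\ge\eta^3\min\{\varepsilon,1\}$, this takes time at most $C_\theta\log n$. The total increase of $\kappa$ is at most $(2+\varepsilon_1)/\log^2(1/\theta)\le1$. The parameters stay admissible, and every $\beta_e$ is nondecreasing.

For $T\ge1$, define the *slow covariance matrix* $S$ by

$$\alpha^{\mathsf T}S\alpha=\max_h\big\{2\operatorname{Cov}(h,\alpha\cdot\xi)-\operatorname{Var}h-T\mathcal E(h)\big\}. \tag{5.1}$$

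Let $\mathcal L$ be the nonnegative operator of $\mathcal E$. A maximizer is $h_\alpha=(I+T\mathcal L)^{-1}(\alpha\cdot\xi)$. It satisfies $\operatorname{Cov}(h_\alpha,\xi)=S\alpha$. Also $0\preceq S\preceq\Gamma$, where $\Gamma=\operatorname{Cov}(\xi)$.

Keep $h_\alpha$ as a test function at later times. Every uncentered expectation in (5.1) is a martingale, and the centering terms are $\langle h_\alpha\rangle^2-2\langle h_\alpha\rangle\langle\alpha\cdot\xi\rangle$. So, with the scaling of $\xi$ frozen, (2.1) shows that

$$\text{drift of }S\ \succeq\ -(S\Lambda\Gamma+\Gamma\Lambda S),\qquad\Lambda=\operatorname{diag}\big((1+\theta p_e)^{-1}\big),\quad p_e=\langle\chi_e\rangle. \tag{5.2}$$

Let $w_e=1+p_e^2/100$, let $w$ be the corresponding diagonal matrix, and set

$$\Psi=\sum_{e,e'}w_ew_{e'}S_{ee'}^2.$$

The weights will pay for the fluctuations of $\Lambda$. Consider one summand $x^2W$, with $W=w_ew_{e'}$. The remainder after its first-order expansion is

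$$(\Delta x)^2W_{\mathrm{new}}+2x\,\Delta x\,\Delta W+x^2(\Delta W-\nabla W\cdot\Delta p).$$

On $[-1,1]^2$, the last bracket is at least $|\Delta p|^2/200$, whereas $(\Delta W)^2\le|\Delta p|^2/1000$. So the remainder is at least $c((\Delta x)^2+x^2|\Delta p|^2)$.

Put $B_1=w^{1/2}Sw$ and $B_2=w^{1/2}S\Lambda$. The squared increments of their entries are at most constants times these remainders. The $p_e$ are martingales, $wSw$ is positive semidefinite, and growth of the $\beta_e$ only increases $\Psi$. Therefore (5.2) gives

$$\frac d{dt}\mathbb E\Psi\ge-4\,\mathbb E\operatorname{tr}(B_1^{\mathsf T}B_2\Gamma)+c\big(\mathcal J(B_1)+\mathcal J(B_2)\big).$$

The trace is at most $\frac12(\operatorname{Var}(B_1\xi)+\operatorname{Var}(B_2\xi))$. Apply Proposition 4.1 to both terms. For small $\theta$, the $\mathcal J$ terms have a nonnegative total, and

$$\frac d{dt}\mathbb E\Psi\ge-C_\theta\,\mathbb E\Psi-\text{negligible}.$$

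Hence $\mathbb E\Psi_{\mathrm{start}}\le n^{C_\theta}(\mathbb E\Psi_{\mathrm{end}}+\text{negligible})$. The exponent depends on neither $K$ nor $T$, and the negligible term is uniform in $T$.

At the endpoint let $h=(I+T\mathcal L)^{-1}\chi_e$. The resolvent is Markov, so $|h|\le1$. Also $T\mathcal E(h)\le1$ and $S_{ee}^2\le\operatorname{Var}h$. Since $\Psi\lesssim(\operatorname{tr}S)^2$, Lemma 5.1 makes $\mathbb E\Psi_{\mathrm{end}}$ smaller than any prescribed power of $1/n$, for a suitable polynomial $T$. Choose $T$ and then $K$.

Let $s_j$ be the maximum in (5.1) with $X_j$ in place of $\alpha\cdot\xi$. Since $\dot\varepsilon\ge1/n$, we have proved that $\mathbb Es_j\le n^{-A-2}$ at every starting point allowed in the statement.

Applying the definition of $s_j$ to each coordinate of $f$ gives

$$|\operatorname{Cov}(f,X_j)|^2\le s_j\big(\operatorname{Var}f+T\mathcal E(f)\big)\le s_j+T\mathcal E(f).$$

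Now fix $f$ and $\kappa$, and raise the level from $\varepsilon$ to $\varepsilon_1$. By (2.1), the expected variance of $f$ falls by at most $C\varepsilon_1n(n^{-A-2}+T\,\mathbb E\mathcal E(f))$. Lemma 5.1 bounds the variance that remains. □

## 6 Particle annealing and the exact posterior

### 6.1 A density bound without noisy labels

Let $G=\mathcal D(\kappa,0)$ be the Poisson multigraph, and let $\pi$ be its posterior. Let $P$ be the Glauber kernel, which resamples a uniformly chosen spin from its conditional law.

**Lemma 6.1.** *For every $A$ there is $C_1=C_1(A,\theta,\kappa_*)$ such that, for $0<\kappa\le\kappa_*$ and $T\ge n^{C_1}$,*

$$\mathbb E\sum_y\big(P^T(X,y)-n^{C_1}\pi(y)\big)_+\le n^{-A}.$$

*Proof.* Let $I_t$ be the mutual information between times $0$ and $t$ of the stationary chain. Put $f_t(x)=(\sqrt{P^t(x,y)})_y$, a unit vector. Convexity of entropy and $\operatorname{Ent}h\ge\operatorname{Var}\sqrt h$ give

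$$I_t-I_{t+1}\ge\operatorname{av}_j\big\langle\operatorname{Var}(f_t\mid X_{-j})\big\rangle.$$

Since $I_0\le n$, the right side is at most $n/T$ for some $t=t(G)<T$. Outside an event of arbitrarily small polynomial probability, all degrees are $O(\log n)$. One spin flip then changes $\pi$ by at most a polynomial factor. Thus $\mathbb E\mathcal E(f_t)$ is smaller than any prescribed power of $1/n$ once $T$ is a large enough polynomial.

Fix a large $A'$, take $K$ large enough for Proposition 5.2, and choose $\varepsilon$ with $n\varepsilon\delta=K\log n$. Let $O,O'$ be two sets of site counts at level $\varepsilon$, independent given $X$. Put $k(O)=\mathbb E[P^T(X,\cdot)\mid G,O]$. We have $\mathrm{TV}(P^T(x,\cdot),P^T(x',\cdot))\le|f_t(x)-f_t(x')|$, so Proposition 5.2 gives

$$\mathbb E\,\mathrm{TV}(P^T(X,\cdot),k(O))\le n^{-A'}.$$

The same holds for $O'$. By the triangle inequality and convexity,

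$$\mathbb E\,\mathrm{TV}\big(P^T(X,\cdot),\ \mathbb E[k(O')\mid G,O]\big)\le3n^{-A'}. \tag{6.1}$$

Reveal $O'$ gradually, and let $L$ be its likelihood ratio against the null law given $(G,O)$. Under the planted law, $L\exp(-n\int Q\,d\varepsilon)$ is a martingale of mean one. Proposition 3.1 gives $n\int Q\,d\varepsilon\lesssim K\log n$ outside a negligible event. Hence $L\le n^{A'+CK}$ outside probability $2n^{-A'}$.

The likelihood ratio of $O'$ given $G$ alone is below $n^{-A'}$ with probability at most $n^{-A'}$. So the law of $O'$ given $(G,O)$ is at most $n^{2A'+CK}$ times its law given $G$, apart from expected mass $3n^{-A'}$. Since $\mathbb E[k(O')\mid G]=\pi$, the lemma follows from (6.1). □

### 6.2 The particle sampler

Assign each edge of $G$ an independent uniform slot in $\{1,\dots,n\}$. The first $t$ slots form a graph $G_t$ with the law of $\mathcal D(\kappa t/n,0)$. Let $\pi_t$ be its posterior, and let $P_t$ be $T$ Glauber steps for $\pi_t$. The weight $w_t=\pi_{t+1}/\pi_t$ is explicit up to a constant factor.

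The algorithm starts with $N$ independent uniform spin vectors. For $t=0,\dots,n-1$, it forms $N$ new particles independently. Each chooses a parent with probability proportional to $w_t$ and then moves by $P_{t+1}$. The output is a uniformly chosen final particle. Call its law $\widehat\pi$.

**Proposition 6.2.** *For every $A$ there are polynomials $N,T$ in $n$, depending only on $A,\theta,\kappa_*$, such that $\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le n^{-A}$ for all $0<\kappa\le\kappa_*$.*

*Proof.* Condition on $G$ and the slots. Define a backward path by $x_n\sim\pi_n$ and $x_t\sim P_{t+1}(x_{t+1},\cdot)$. By reversibility, $x_t$ has density $g_t$ with respect to $\pi_t$, where

$$g_n=1,\qquad g_t=w_tP_{t+1}g_{t+1}.$$

After averaging over the graph, each pair $(G_t,x_t)$ has the planted law. Indeed, a move by $P_{t+1}$ preserves the planted law at time $t+1$, and forgetting one slot gives the planted law at time $t$.

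Lemma 6.1 and convexity therefore bound $\mathbb E\,\pi_{t+1}\big((P_{t+1}g_{t+1}-n^{C_1})_+\big)$ by any prescribed power of $1/n$. The probability that $(P_{t+1}g_{t+1})(x_t)>2n^{C_1}$ is at most twice this quantity. A slot contains more than $\log n$ edges with superpolynomially small probability, and otherwise $w_t$ is polynomially bounded. So for each $A'$ there is a polynomial $H$ such that

$$\mathbb P\{g_t(x_t)>H\text{ for some }t\}\le n^{-A'}. \tag{6.2}$$

Define $h_n=1$ and $h_t=\mathbf 1_{\{g_t\le H\}}w_tP_{t+1}h_{t+1}$. Then $h_t\le\min\{g_t,H\}$, and $\pi_0(h_0)$ is the conditional probability that the backward path avoids the event in (6.2).

Let $Z_t$ be the product of the empirical means of $w_0,\dots,w_{t-1}$ in the algorithm. Call a particle alive if each of its strict ancestors, at its own time $u$, had $g_u\le H$. Writing $y_t^i$ for the particles, put

$$M_t=\frac{Z_t}N\sum_{i\text{ alive}}h_t(y_t^i).$$

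The resampling rule shows that $M_t$ is a martingale with mean $\pi_0(h_0)$. Its increment at time $t$ has conditional variance at most $Z_t^2H^2/N$, and $M_n\le Z_n$. The same calculation without truncation gives

$$\mathbb EZ_t=1,\qquad\mathbb E[Z_nf(\text{output})]=\pi(f).$$

The second identity bounds the total variation error by $\mathbb E(1-Z_n)_+$.

The sequence $Z_t$ is predictable. Stop before it exceeds $n^{A'+1}$, which happens with probability at most $n^{-A'}$. Using (6.2) and averaging over $G$ and the slots,

$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le2n^{-A'}+n^{A'+1}H\sqrt{(n+1)/N}.$$

Take $A'=A+1$ and then a large enough polynomial $N$. □

### 6.3 Restoring Bernoulli edges

*Proof of Theorem 1.2.* Let $G$ now be the simple graph of §1, and let $p_e(x)\in\{a/n,b/n\}$ be its edge probabilities. The ratio $r_G(x)$ of the Bernoulli likelihood to the Poisson likelihood satisfies

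$$\log r_G(x)=\sum_{e\in E(G)}p_e(x)+\sum_{e\notin E(G)}\big(p_e(x)+\log(1-p_e(x))\big).$$

Outside probability $e^{-cn}$ we have $|E(G)|\le(a+1)n$. On that event $|\log r_G(x)|\le C_\theta$ for every $x$. Return a fixed labeling if the event fails.

On the event, the Bernoulli law of $G$ is at most $e^{C_\theta}$ times the Poisson law. So Proposition 6.2 also holds under the Bernoulli law, up to a constant factor.

We have $\mu_G\propto r_G\pi$. Run the particle sampler, and accept its output $x$ with probability $e^{-C_\theta}r_G(x)\ge e^{-2C_\theta}$. Repeat independently at most $C_{A,\theta}\log n$ times, returning a fixed labeling if no trial succeeds. With exact samples from $\pi$, an accepted output has law $\mu_G$. Coupling the trials to exact samples and using Proposition 6.2 with exponent $A+1$ gives expected error at most $n^{-A}/2$. Appendix A gives the bit bounds. □

*Proof of Theorem 1.1.* Take $\kappa_*=C_0$ from Lemma 1.3, let $\theta_0$ be given by Theorem 1.2, and set $d_0=C_0/\theta_0^2$. If $\kappa>C_0$, apply Lemma 1.3. If $\kappa\le C_0$ and $d\ge d_0$, then $\theta^2=\kappa/d\le\theta_0^2$, and Theorem 1.2 applies. □

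## Appendix A. Finite-precision implementation

The algorithm of §6 makes at most a fixed polynomial number of random choices on every graph. They are slots, initial signs, sites, heat-bath updates, parents, the output particle, and acceptance decisions. Each choice has polynomially many outcomes.

Every unnormalized weight is a product of rational numbers and one exponential of a polynomially bounded rational number. These numbers have bit length polynomial in $n$ and the input length. Truncating the exponential series therefore gives each weight to any inverse-polynomial relative accuracy in polynomial time.

Comparing a uniform dyadic number with the cumulative weights then implements each choice to any inverse-polynomial total variation error, using $O(\log n)$ fair bits. Couple the ideal and implemented runs until their first difference. A union bound over the choices makes the added error at most $n^{-A}/2$. All loops have fixed caps, so the bounds on time and random bits hold on every input.

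## References

[CE22] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[DAM17] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 6, 2017.

[DDJ06] P. Del Moral, A. Doucet, and A. Jasra. Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 68, 2006.

[DHMR26] H. Du, B. Huang, S. Mohanty, and A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.

[DLP10] J. Ding, E. Lubetzky, and Y. Peres. Mixing time of critical Ising model on trees is polynomial in the height. *Communications in Mathematical Physics*, 295, 2010.

[Fre75] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[GSZ26] A. Galanis, D. Štefankovič, and X. Zhang. Simulated annealing and non-reconstruction for general spin systems on random regular graphs. arXiv:2612.35408.

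[HLY26] Z. Hou, J. Liu, and Y. Yu. Simulated annealing and weak Poincaré inequalities with inverse-polynomial accuracy for the Sherrington–Kirkpatrick model. arXiv:2610.09882.

[HMRW24] B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

[KV86] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104, 1986.

[Li26] Z. Li. Sampling in the replica symmetric regime: from $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199.

[LMR+24] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

[LMRW24] K. Liu, S. Mohanty, A. Rajaraman, and D. X. Wu. Fast mixing in sparse random Ising models. arXiv:2405.06616.

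[LP11] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150, 2011.

[LS24] H. Lee and M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553.

[LSS26] H. Lee, J. S. Sandhu, and J. Shi. Potential Hessian ascent IV: sampling the Sherrington–Kirkpatrick model at $\beta<1$. arXiv:2609.30590.

[LZ88] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[MNS15] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

[MNS18] E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 38, 2018.

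[Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[MS22] J. Mathews and S. C. Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672.

[Ope26] OpenAI. Critical mixing in the Sherrington–Kirkpatrick model. Preprint, github.com/openai/math, 2026.

[PJT15] D. Paulin, A. Jasra, and A. Thiery. Error bounds for sequential Monte Carlo samplers for multimodal distributions. arXiv:1509.08775.

[Pos26] Posterior sampling for the sparse two-community stochastic block model. Preprint, 30 October 2026. Developed with GPT-6 and Pharos, prompted by Z. Li.

[PS26] V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777.

[Sin92] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1, 1992.
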